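# Instance Optimality of the Pivoted Cholesky Decomposition for Finitely Smooth Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pivoted Cholesky decomposition, or power greedy method, for kernels which reproduce $W_2^\tau(\mathbb R^d)$, on an arbitrary set of points. If $\tau-d/2$ is not an integer, the entrywise error after $n$ steps is at most $C(n+1)/(n+1-m)$ times that of the best rank-$m$ approximation with positive semidefinite residual. The constant does not depend on the points. This factor and the resulting Frobenius norm estimate are sharp for all $m\le n$. In particular, the classical factor $4^n$ is replaced by $C(n+1)$. For integer $\tau-d/2$ we lose a logarithm, which disappears once $n$ exceeds a fixed multiple of $m$.

We also determine the worst-case growth of the Lebesgue constant of the greedy points for $d\ge2$ and non-integer $\tau-d/2>1$, and apply the results to Bayesian inverse problems with deterministic model errors.

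## 1. Introduction

Gaussian process regression with many data requires low-rank approximations of the kernel matrix $\boldsymbol K$. A standard construction repeatedly conditions on the point of largest predictive variance. It is known as the power greedy method [4], as pivoted Cholesky decomposition [11], and as a symmetric form of adaptive cross approximation [1]. For a kernel of Sobolev smoothness $\tau$ on $N$ points in $\mathbb R^d$, Rieger [18, Theorem 2.1] bounded the Frobenius error of the $n$-th approximation $\boldsymbol A_n$ by $CNn^{-\tau/d+1/2}$. The proof uses the decay of the power function established by Santin and Haasdonk [20], which in fact gives $CNn^{-2\tau/d+1}$. That decay is optimal when the points fill a domain [22]. Rates are also known for Lipschitz kernels [13], and in terms of entropy numbers [14] or geometric means of singular values [9].

Such rates do not say whether the method is close to optimal for the matrix at hand, whose points may be clustered on many scales or lie near a lower-dimensional set. For this, the maximum $p_n$ of the power function has to be compared directly with the Kolmogorov width $d_m$ of the given kernel translates. For general kernels one has $p_n\le C2^nd_n$, and the exponential factor is necessary [2]. It corresponds to the factor $4^n$ for matrices [11, 12]. Building on [5], Neumayer, Pozharska and Ullrich [16] obtain $p_n\le Cd_m$ after order $m\log(2+1/d_m)$ steps. Neumayer and Ullrich [17] show that designs of maximal volume lose only the factor $(n+1)/(n+1-m)$, which is sharp for general kernels. Their existence result does not cover greedy points.

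We show that for Sobolev kernels the greedy points lose only the square root of this last factor, up to a constant. For $\tau-d/2\notin\mathbb N$ and every set of $N$ points,
$$
\|\boldsymbol K-\boldsymbol A_n\|_F\le (N-n)\,p_n^2\le C\,(N-n)\,\frac{n+1}{n+1-m}\,d_m^2,\qquad 0\le m\le n<N .
$$
This turns the worst-case estimate of [18] into a sharp estimate for each individual point set. The idea is to use the exponential bound for complete pivoting only on subsets of the pivots of bounded size, where it is harmless. Fefferman's finiteness principle [7, 8] then passes from these subsets to all pivots in a Hölder norm, and returning to the Sobolev norm costs a factor $\sqrt n$.

Section 2 fixes the notation. Section 3 establishes the stability of interpolation in greedy points. Section 4 contains the main result, Theorem 4.5, and its sharpness. Section 5 treats the inverse problem, and Section 6 concludes.

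## 2. Power greedy method and adaptive cross approximation

We use the setting of [18, Section 2]. Let $\kappa(x,y)=\Phi(x-y)$, where $\Phi$ is real, even, continuous and integrable with
$$
c_\Phi(1+|\omega|^2)^{-\tau}\le\hat\Phi(\omega)\le C_\Phi(1+|\omega|^2)^{-\tau},\qquad c_\Phi>0,\quad \nu:=\tau-\tfrac d2>0 .
$$
The kernel is strictly positive definite. Its reproducing kernel Hilbert space $\mathcal H$ is $W_2^\tau(\mathbb R^d)$ with an equivalent norm $\|\cdot\|$. For Matérn kernels $\nu$ is the usual smoothness parameter, and for the usual Wendland kernels it is a half-integer.

We will use the embedding $\mathcal H\subset C^{j,\beta}(\mathbb R^d)$ for $0<\beta<1$ and $j+\beta\le\nu$, as well as the scaling estimate
$$
\|f((\cdot-a)/r)\|\le Cr^{-\nu}\|f\|,\qquad 0<r\le1. \tag{1}
$$
We fix a smooth function $0\le\chi\le1$ with $\chi(x)=1$ for $|x|\le\frac54$ and $\chi(x)=0$ for $|x|\ge\frac32$.

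Write $\kappa_x=\kappa(\cdot,x)$. For a finite set $\Xi$, the interpolation operator $\mathcal I_\Xi$ is the orthogonal projection onto $\operatorname{span}\{\kappa_\xi:\xi\in\Xi\}$. The power function $P_\Xi(x)=\|\kappa_x-\mathcal I_\Xi\kappa_x\|$ satisfies
$$
|f(x)-\mathcal I_\Xi f(x)|\le P_\Xi(x)\|f\|. \tag{2}
$$

**2.1. Greedy selection.** Let $\Upsilon\subset\mathbb R^d$ be any nonempty compact set, let $N=\#\Upsilon\le\infty$, and let $\gamma\in(0,1]$. Starting from $\Xi_0=\emptyset$, we choose pivots $\xi_{n+1}\in\Upsilon$ with
$$
P_{\Xi_n}(\xi_{n+1})\ge\gamma p_n,\qquad p_n:=\max_{x\in\Upsilon}P_{\Xi_n}(x),\qquad \Xi_{n+1}=\Xi_n\cup\{\xi_{n+1}\}. \tag{3}
$$
The method of [18] is the case $\gamma=1$. The numbers $p_n$ are nonincreasing, and positive for $n<N$. The Newton basis [15]
$$
\psi_j=(\kappa_{\xi_j}-\mathcal I_{\Xi_{j-1}}\kappa_{\xi_j})/P_{\Xi_{j-1}}(\xi_j)
$$
is orthonormal. By (2) and (3),
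$$
\psi_j|_{\Xi_{j-1}}=0,\qquad \psi_j(\xi_j)=P_{\Xi_{j-1}}(\xi_j)\ge\gamma p_{j-1},\qquad |\psi_j|\le p_{j-1}\ \text{ on }\Upsilon. \tag{4}
$$
Unless stated otherwise, constants depend only on $d,\tau,c_\Phi,C_\Phi,\gamma$. They never depend on $\Upsilon$.

**2.2. Best low-rank approximation.** Our benchmark is the Kolmogorov width
$$
d_m:=\inf_{V\subset\mathcal H,\ \dim V\le m}\ \max_{x\in\Upsilon}\operatorname{dist}(\kappa_x,V).
$$
We have $d_m\le\max_\Upsilon P_Z$ for every set $Z$ of $m$ points, and $d_m>0$ for $m<N$.

For finite $\Upsilon$, let $\boldsymbol K=(\kappa(x,y))_{x,y\in\Upsilon}$ have eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. The pivoted Cholesky approximation is $\boldsymbol A_n=(\sum_{j\le n}\psi_j(x)\psi_j(y))_{x,y\in\Upsilon}$. Its residual is the Gram matrix of the functions $\kappa_x-\mathcal I_{\Xi_n}\kappa_x$, of which $n$ vanish. Denoting the largest modulus of an entry by $\|\cdot\|_{\max}$, we get
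$$
\|\boldsymbol K-\boldsymbol A_n\|_{\max}=p_n^2,\qquad \|\boldsymbol K-\boldsymbol A_n\|_F\le\operatorname{tr}(\boldsymbol K-\boldsymbol A_n)\le(N-n)p_n^2. \tag{5}
$$
The width also has a matrix form:
$$
d_m^2=\inf\{\|\boldsymbol K-\boldsymbol B\|_{\max}:\operatorname{rank}\boldsymbol B\le m,\ \boldsymbol K-\boldsymbol B\succeq0\}\le\lambda_{m+1}. \tag{6}
$$
Indeed, given $V$, take for $\boldsymbol B$ the Gram matrix of the projections of the $\kappa_x$ onto $V$. Conversely, given $\boldsymbol B$, let $V$ be the orthogonal complement of $\{\sum_y c_y\kappa_y:c\in\ker\boldsymbol B\}$ in $\operatorname{span}\{\kappa_y:y\in\Upsilon\}$. The matrix $\boldsymbol R=\boldsymbol K-\boldsymbol B$ agrees with $\boldsymbol K$ on $\ker\boldsymbol B$, so
$$
\operatorname{dist}(\kappa_x,V)^2=\sup_{0\ne c\in\ker\boldsymbol B}\frac{(\boldsymbol Rc)_x^2}{c^\top\boldsymbol Rc}\le\boldsymbol R_{xx}.
$$
The competitors in (6) include all Nyström approximations of rank $m$. They also include the truncated spectral decomposition, which gives the last inequality in (6).

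## 3. Stability of interpolation in greedy points

**3.1. Small sets of pivots.** We start with the classical triangular estimate for complete pivoting, cf. [2, 12]. What matters here is that it holds for every subset of the pivots.

**Lemma 3.1.** *Let $S\subset\Xi_n$ have at most $k$ elements, and put $\Gamma=1+1/\gamma$. There is a linear map $\mathbb R^S\ni y\mapsto u\in\mathcal H$ with*
$$
u|_S=y,\qquad \max_\Upsilon|u|\le\Gamma^k\|y\|_\infty,\qquad \|u\|\le\Gamma^kp_{n-1}^{-1}\|y\|_\infty .
$$

*Proof.* Let $\xi_{j_1},\xi_{j_2},\dots$ be the points of $S$ in the order of their selection, and put $v_l=\psi_{j_l}/\psi_{j_l}(\xi_{j_l})$. By (4), $|v_l|\le1/\gamma$ on $\Upsilon$ and $\|v_l\|\le1/(\gamma p_{n-1})$. The function $u=\sum_lb_lv_l$ interpolates $y$ if
$$
b_l=y(\xi_{j_l})-\sum_{i<l}b_iv_i(\xi_{j_l}).
$$
The sums $B_l=\sum_{i\le l}|b_i|$ satisfy $B_l\le\Gamma B_{l-1}+\|y\|_\infty$. Hence $B_l\le\gamma\Gamma^l\|y\|_\infty$, which gives both bounds. □

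**3.2. Two extension results.** Write $\nu=\ell+\theta$ with $\ell\in\mathbb N_0$ and $0<\theta\le1$. The norm of $C^{\ell,\theta}=C^{\ell,\theta}(\mathbb R^d)$ is the maximum of the supremum norms of the derivatives of order at most $\ell$ and of the $\theta$-Hölder seminorms of those of order $\ell$.

The following finiteness principle originates in work of Brudnyi and Shvartsman and is due to Fefferman [7, 8]. We use the version with tolerances from [8].

**Proposition 3.2** (Fefferman). *There are $k$ and $A$, depending only on $\ell$ and $d$, with the following property. Let $E\subset\mathbb R^d$ be finite, $g:E\to\mathbb R$, $\sigma:E\to[0,\infty)$ and $M>0$. Suppose that for every $S\subset E$ with $\#S\le k$ there is $F_S$ with $\|F_S\|_{C^{\ell,\theta}}\le M$ and $|F_S-g|\le\sigma$ on $S$. Then there is $F$ with $\|F\|_{C^{\ell,\theta}}\le AM$ and $|F-g|\le A\sigma$ on $E$.*

For $\ell=0$ this is elementary with $k=2$: truncate $\min_{z\in E}(g(z)+\sigma(z)+M|\cdot-z|^\theta)$ to $[-M,M]$.

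The next lemma leads back to $\mathcal H$. It is a Whitney-type construction, with a counting argument familiar from well-separated pair decompositions [3].

**Lemma 3.3.** *Let $E\subset\mathbb R^d$ consist of $n$ points and let $F\in C^{\ell,\theta}$. There is $f\in\mathcal H$ with $f=F$ on $E$ and $\|f\|\le C\sqrt n\,\|F\|_{C^{\ell,\theta}}$.*

*Proof.* Assume $\|F\|_{C^{\ell,\theta}}=1$, and let $T_z$ be the Taylor polynomial of $F$ of degree $\ell$ at $z$. Choose $E_0\subset E_1\subset\dots\subset E$ such that $E_i$ is a maximal subset with mutual distances at least $2^{-i}$. Put $E_{-1}=E_{-2}=\emptyset$. Order $E$ arbitrarily and set, for $z\in E_i$,
$$
\eta_{i,z}=\chi(2^i(\cdot-z))\prod_{z'\in E_i,\ z'<z}\bigl(1-\chi(2^i(\cdot-z'))\bigr).
$$
By separation, the supports of the functions $\chi(2^i(\cdot-z))$, $z\in E_i$, have bounded overlap. Hence $|\partial^\alpha\eta_{i,z}|\le C_\alpha2^{i|\alpha|}$. By maximality, $\sum_z\eta_{i,z}=1$ on $E$. Define
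$$
g_i=\sum_{z\in E_i}\eta_{i,z}T_z,\qquad b_i=\sum_{z\in E_i}\sum_{w\in E_{i+1}}\eta_{i,z}\,\eta_{i+1,w}\,(T_w-T_z).
$$
On $E$ we have $b_i=g_{i+1}-g_i$, and $g_I=F$ for large $I$. Thus $f=g_0+\sum_{i<I}b_i$ equals $F$ on $E$.

Let $n_i$ be the number of nonzero terms in $b_i$. For such a term $0<|z-w|<4\cdot2^{-i}$. Therefore $z$ and $w$ do not both belong to $E_{i-2}$, and one of them lies in $E_{i+1}\setminus E_{i-2}$. Each point has boundedly many partners in $E_{i+1}$ at this distance. Consequently,
$$
\sum_in_i\le C\sum_i\#(E_{i+1}\setminus E_{i-2})\le 3Cn. \tag{7}
$$

Taylor's theorem gives $|\partial^\alpha(T_w-T_z)(w)|\le C|w-z|^{\nu-|\alpha|}$ for $|\alpha|\le\ell$, and higher derivatives vanish. So every term of $b_i$ is supported in a ball of radius $2^{-i}$, and its derivative of any order $\alpha$ is bounded by $C_\alpha2^{i(|\alpha|-\nu)}$. Fix an integer $s>\tau$. Bounded overlap and $2\nu+d=2\tau$ yield
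$$
2^{2i\tau}\|b_i\|_{L_2}^2+2^{2i(\tau-s)}\|b_i\|_{W_2^s}^2\le Cn_i .
$$
In the same way, $\|g_0\|_{W_2^s}^2\le Cn$.

Finally, put $t=(1+|\omega|^2)^{1/2}$ and $W_i=2^{2i\tau}+2^{2i(\tau-s)}t^{2s}$. Summing the geometric series over $2^i\ge t$ and over $2^i<t$ gives $\sum_iW_i^{-1}\le Ct^{-2\tau}$. By the Cauchy–Schwarz inequality,
$$
\int t^{2\tau}\Bigl|\sum_i\hat b_i\Bigr|^2d\omega\le C\sum_i\int W_i|\hat b_i|^2d\omega\le C\sum_in_i .
$$
Now (7) proves the claim. □

**3.3. Stability estimates.** For $t>0$ define
$$
L(t)=1\quad\text{if }\nu\notin\mathbb N,\qquad L(t)=\log(e+1/t)\quad\text{if }\nu\in\mathbb N .
$$
Let $s_y$ be the kernel interpolant of data $y$ on $\Xi_n$. The Lebesgue constant on $\Upsilon$ is $\Lambda_n=\max_{\|y\|_\infty\le1}\max_\Upsilon|s_y|$.

**Theorem 3.4.** *For $n\ge1$, every set $\Xi_n$ generated by (3) satisfies*
$$
\|s_y\|^2\le C\,n\,L(p_{n-1})\,p_{n-1}^{-2}\,\|y\|_\infty^2,\qquad \Lambda_n\le C\sqrt{n\,L(p_{n-1})}.
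$$

*Proof.* Put $\varepsilon=p_{n-1}$, let $\|y\|_\infty\le1$, and fix $x\in\Upsilon$. Let $E=\Xi_n\cup\{x\}$, and let $S\subset E$ have at most $k$ points, with $k$ from Proposition 3.2. We claim that there is $F_S$ with
$$
F_S=y\ \text{ on }S\cap\Xi_n,\qquad |F_S(x)|\le C_1,\qquad \|F_S\|_{C^{\ell,\theta}}\le C\sqrt{L(\varepsilon)}/\varepsilon. \tag{8}
$$
Lemma 3.1 provides $u$ with $u=y$ on $S\cap\Xi_n$, $|u(x)|\le C$ and $\|u\|\le C/\varepsilon$. If $\nu\notin\mathbb N$, then $\mathcal H\subset C^{\ell,\theta}$ and we take $F_S=u$.

Now let $\nu\in\mathbb N$. For $i<j\le n$, the embedding into $C^{0,1/2}$ gives
$$
\gamma\varepsilon\le P_{\Xi_{j-1}}(\xi_j)\le\|\kappa_{\xi_j}-\kappa_{\xi_i}\|\le C|\xi_j-\xi_i|^{1/2}.
$$
So the pivots have mutual distances at least $\rho=c\min(1,\varepsilon^2)$, where $c\le1$. Let $u_0$ be obtained by restricting $\hat u$ to $|\omega|\le1/\rho$. Fourier inversion and the Cauchy–Schwarz inequality give
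$$
\|u-u_0\|_{L_\infty}\le C\rho^\nu\|u\|,\qquad \|\partial^\alpha u_0\|_{L_\infty}\le C\sqrt{\log(e+1/\rho)}\,\|u\|\quad(|\alpha|\le\nu).
$$
Set
$$
F_S=u_0+\sum_{\xi\in S\cap\Xi_n}(u-u_0)(\xi)\,\chi(2(\cdot-\xi)/\rho).
$$
This function equals $y$ on $S\cap\Xi_n$. The sum has at most $k$ terms, and their derivatives up to order $\nu$ are bounded by $C\|u\|$. Moreover $|F_S-u|\le C\rho^\nu/\varepsilon\le C$, since $\rho^\nu\le\rho\le\varepsilon$. This proves (8).

We apply Proposition 3.2 with $g=y$ and $\sigma=0$ on $\Xi_n$. If $x\notin\Xi_n$, we put $g(x)=0$ and $\sigma(x)=C_1$. Applying Lemma 3.3 to the resulting function, we obtain $f\in\mathcal H$ with
$$
f|_{\Xi_n}=y,\qquad |f(x)|\le C,\qquad \|f\|\le C\sqrt{nL(\varepsilon)}/\varepsilon .
$$
Since $s_y=\mathcal I_{\Xi_n}f$, we have $\|s_y\|\le\|f\|$. By (2), $|s_y(x)|\le|f(x)|+\varepsilon\|f\|$. □

The growth $\sqrt n$ does occur.

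**Proposition 3.5.** *Let $d\ge2$, $\nu>1$ and $\gamma=1$. For every sufficiently large $n$ there is a set $\Upsilon$ of $n+1$ points in the unit ball with $\Lambda_n\ge c\sqrt n$.*

*Proof.* Fix an integer $s\ge\nu+\frac12$ and let $M=n-1-s\ge1$. With a small constant $b$ and a large constant $T$, put $t=T/\sqrt M$. Let $\Upsilon$ consist of the two points $\pm bh^\nu e_2$ and of
$$
z_j=jhe_1+(-1)^jth^\nu e_2,\qquad 1\le j\le n-1 .
$$
We let $h\to0$ with all other quantities fixed.

Apply (1) and (2) to $\chi(2(\cdot-z_j)/h)$. This shows that the power function at $z_j$ is at least $ch^\nu$ until $z_j$ is selected. Once one of the points $\pm bh^\nu e_2$ is selected, the power function at the other is at most $Cbh^\nu$, because $\mathcal H\subset C^1$. For small $b$, the point left after $n$ steps is therefore $x=\pm bh^\nu e_2$, for one of the two signs.

Define $w(\zeta)=\sum_jw_j\zeta^j=(1-\zeta)^s\sum_{l=1}^M(-\zeta)^l$, so that $\sum_j(-1)^jw_j=2^sM$. Using $\hat\Phi(\omega)\le C|\omega|^{-2\tau}$ and integrating over $\omega_2,\dots,\omega_d$, we get
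$$
\Bigl\|\sum_jw_j\kappa_{jhe_1}\Bigr\|^2\le Ch^{2\nu}\int_{\mathbb R}|w(e^{iv})|^2|v|^{-2\nu-1}dv\le Ch^{2\nu}M .
$$
The last step uses Parseval's identity and the boundedness of the $2\pi$-periodization of $|1-e^{iv}|^{2s}|v|^{-2\nu-1}$.

Let $\varphi\in\mathcal H$ represent $f\mapsto\partial_2f(0)$. Since $\mathcal H\subset C^{1,\beta}$ for some $\beta>0$, we have the norm limits
$$
h^{-\nu}(\kappa_{z_j}-\kappa_{jhe_1})\to(-1)^jt\varphi,\qquad h^{-\nu}(\kappa_x-\kappa_{-x})\to\pm2b\varphi .
$$
Hence
$$
P_{\Xi_n}(x)\le\Bigl\|\kappa_x-\kappa_{-x}\mp\frac{2b}{t2^sM}\sum_jw_j\kappa_{z_j}\Bigr\|\le h^\nu\bigl(Cb/T+o(1)\bigr).
$$
Write $\mathcal I_{\Xi_n}f(x)=a_0f(-x)+\sum_ja_jf(z_j)$. Choose $T$ large, independently of $n$, and then $h$ small. Inequality (2) for $f=\chi(2\,\cdot/h)$ gives $|1-a_0|\le1$, so $a_0\ge0$. For $f(v)=v_2\chi(v)$ it gives
$$
\Bigl|\pm b(1+a_0)-t\sum_j(-1)^ja_j\Bigr|\le b/2 .
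$$
Thus $\Lambda_n\ge\sum_j|a_j|\ge b\sqrt M/(2T)$. □

## 4. Error analysis for the low-rank approximation

**4.1. Lower bounds for the width.** Stable interpolation forces the width to be large. As in [17], we work with the inverse Gram matrix. We combine this with Rietz's Gaussian rounding argument for Grothendieck's inequality [19].

**Lemma 4.1.** *Let $Z\subset\Upsilon$ have $J>m$ points. Suppose that every $y\in[-1,1]^Z$ has an interpolant $f\in\mathcal H$ with $\|f\|^2\le M$. Then $d_m^2\ge 2(J-m)/(\pi M)$.*

*Proof.* Let $G$ be the kernel matrix of $Z$. The hypothesis means $y^\top G^{-1}y\le M\|y\|_\infty^2$ for all $y$.

Let $\dim V\le m$, and let $R$ be the Gram matrix of the components of the $\kappa_z$, $z\in Z$, orthogonal to $V$. Then $G-R$ has rank at most $m$. So the positive semidefinite matrix $G^{-1/2}RG^{-1/2}$ has the eigenvalue $1$ at least $J-m$ times, and $\operatorname{tr}(G^{-1}R)\ge J-m$.

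Let $g\sim\mathcal N(0,R)$, $y_z=\sqrt{R_{zz}}\operatorname{sign}g_z$ and $a=\sqrt{2/\pi}$. Conditioning on $g_z$ shows $\mathbb E[yg^\top]=aR$. Hence
$$
\mathbb E[yy^\top]-a^2R=\mathbb E[(y-ag)(y-ag)^\top]\succeq0 .
$$
It follows that
$$
\frac2\pi(J-m)\le\mathbb E[y^\top G^{-1}y]\le M\max_zR_{zz}\le M\max_{x\in\Upsilon}\operatorname{dist}(\kappa_x,V)^2 .
$$
Taking the infimum over $V$ finishes the proof. □

**4.2. A stable subset of the pivots.** This subsection is needed only for integer $\nu$. We show that a fixed proportion of the pivots is stable without a logarithmic loss.

**Lemma 4.2.** *There is $D=D(d,\tau)$ such that, for all $a\in\mathbb R^d$ and $r>0$, the bound $\|\chi((\cdot-a)/r)f\|\le C\|f\|$ holds on a subspace of $\mathcal H$ of codimension at most $D$.*

*Proof.* For $r\ge1$ the derivatives of the cutoff function are uniformly bounded, so the bound holds on all of $\mathcal H$. For $r<1$ let $g=f(a+r\,\cdot)$ and $B=B(0,2)$. We require $g$ to be orthogonal in $L_2(B)$ to the polynomials of degree less than $\tau$. The Bramble–Hilbert lemma, valid also for fractional order [6], bounds the norm of such a function by its seminorm:
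$$
\|g\|_{W_2^\tau(B)}\le C|g|_{W_2^\tau(B)}\le Cr^\nu\|f\|.
$$
Thus $\|\chi g\|\le Cr^\nu\|f\|$, and (1) gives the claim. □

For an annulus $A=\{x:r\le|x-a|<R\}$ with $0\le r<R<\infty$, let $2A=\{x:r/2\le|x-a|<2R\}$. We use the following theorem of Grigor'yan, Netrusov and Yau [10].

**Proposition 4.3.** *There is $c_d>0$ such that, for every finite non-atomic Borel measure $\mu$ on $\mathbb R^d$ and every $J\ge1$, there are annuli $A_1,\dots,A_J$ with $\mu(A_j)\ge c_d\,\mu(\mathbb R^d)/J$ for which the sets $2A_j$ are pairwise disjoint.*

**Lemma 4.4.** *If $J\ge1$ and $n\ge(2D+2)J/c_d$, there is $Z\subset\Xi_n$ with $\#Z=J$ such that every $y\in\mathbb R^Z$ has an interpolant $f$ with $\|f\|\le Cp_{n-1}^{-1}\|y\|_2$.*

*Proof.* Let $q$ be the smallest distance between two points of $\Xi_n$. Apply Proposition 4.3 to the sum of the uniform probability measures on the balls $B(\xi,q/10)$, $\xi\in\Xi_n$.

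Consider one annulus $A_j$, with center $a$ and radii $r,R$. It meets at least $2D+2$ of these balls. At most one pivot has distance less than $q/2$ from $a$. Any other pivot $\xi$ satisfies $q/10\le|\xi-a|/5$. If its ball meets $A_j$, then $\frac56r\le|\xi-a|\le\frac54R$. Hence
$$
\eta_j=\chi((\cdot-a)/R)-\chi(2(\cdot-a)/r)
$$
equals $1$ on a set $S_j$ of $2D+1$ pivots and has compact support in $2A_j$. Here the second term is omitted if $r=0$.

Apply the linear map of Lemma 3.1 to $S_j$. For the two cutoff functions, Lemma 4.2 imposes at most $2D$ linear conditions on the data. So some nonzero data vector satisfies all of them. We normalize it such that an entry of largest modulus, at $z_j\in S_j$ say, equals $1$. If $u$ is its image, then $f_j=\eta_ju$ satisfies
$$
f_j(z_j)=1,\qquad \operatorname{supp}f_j\subset2A_j,\qquad \|f_j\|\le C/p_{n-1}.
$$

Put $Z=\{z_1,\dots,z_J\}$. Since the supports are disjoint, $f=\sum_jy_jf_j$ interpolates $y$. Moreover, at most one summand contributes to $\partial^\alpha f(x)$, and at most two contribute to $\partial^\alpha f(x)-\partial^\alpha f(x')$. The Sobolev–Slobodeckij form of the norm therefore gives $\|f\|^2\le C\sum_jy_j^2\|f_j\|^2$. □

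**4.3. Error estimates for arbitrary point sets.** We can now prove the main result.

**Theorem 4.5.** *Let $\tau>d/2$. There are constants $C,C_0$, depending only on $d,\tau,c_\Phi,C_\Phi,\gamma$, such that for every compact $\Upsilon\subset\mathbb R^d$, every run of (3) and all $0\le m\le n<N$,*
$$
p_n^2\le C\,\frac{n+1}{n+1-m}\,L_{n,m}\,d_m^2. \tag{9}
$$
*Here $L_{n,m}=1$ if $\tau-\frac d2\notin\mathbb N$ or $n\ge C_0m$, and $L_{n,m}=\log(e+1/d_m)$ otherwise. For finite $\Upsilon$, the right-hand side of (9) bounds $\|\boldsymbol K-\boldsymbol A_n\|_{\max}$, and*
$$
\|\boldsymbol K-\boldsymbol A_n\|_F\le C\,(N-n)\,\frac{n+1}{n+1-m}\,L_{n,m}\,d_m^2. \tag{10}
$$

*Proof.* Perform one more step of (3). By Theorem 3.4, the set $Z=\Xi_{n+1}$ satisfies the hypothesis of Lemma 4.1 with $M=C(n+1)L(p_n)p_n^{-2}$. This gives
$$
p_n^2\le C\,\frac{n+1}{n+1-m}\,L(p_n)\,d_m^2 .
$$
If $p_n\le d_m$, then (9) is trivial. Otherwise $L(p_n)\le L(d_m)$. This proves (9) with $L(d_m)$ in place of $L_{n,m}$.

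Now let $n\ge C_0m$ with $C_0=2(2D+2)/c_d$. For $m=0$ we have $p_n\le p_0=d_0$. For $m\ge1$ apply Lemma 4.4 to $\Xi_{n+1}$ with $J=2m$. The resulting set satisfies the hypothesis of Lemma 4.1 with $M=Cmp_n^{-2}$, and hence $p_n^2\le Cd_m^2$.

The matrix estimates follow from (5). □

Combining the theorem with (6) gives the following statement.

**Corollary 4.6.** *Let $\Upsilon$ be finite, $\nu\notin\mathbb N$ and $n<N$. Then*
$$
\|\boldsymbol K-\boldsymbol A_n\|_{\max}\le C(n+1)\lambda_{n+1}.
$$
*If $n\ge(1+\delta)m$ with $\delta>0$, then every $\boldsymbol B\preceq\boldsymbol K$ of rank at most $m$ satisfies*
$$
\|\boldsymbol K-\boldsymbol A_n\|_{\max}\le C(1+1/\delta)\,\|\boldsymbol K-\boldsymbol B\|_{\max}.
$$
*For $1+\delta\ge C_0$, the second estimate holds for all $\nu>0$.*

**Remark 4.7.** If $\Upsilon$ lies in a fixed ball, then $d_m\le Cm^{-\nu/d}$ by [20], with a constant depending on the ball. The choice $m=\lfloor n/C_0\rfloor$ in (10) thus recovers the worst-case bound $CNn^{-2\tau/d+1}$ for every $\tau>d/2$, and in particular [18, Theorem 2.1].

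The factors in the theorem cannot be improved, apart possibly from $L_{n,m}$.

**Proposition 4.8.** *There is $c=c(\Phi)>0$ such that, for all $1\le n<N<\infty$ and $0\le m\le n$, some set of $N$ points and some run of (3) with $\gamma=1$ satisfy*
$$
(N-n)\,p_n^2\ge\|\boldsymbol K-\boldsymbol A_n\|_F\ge c\,(N-n)\,\frac{n+1}{n+1-m}\,d_m^2 .
$$

*Proof.* Fix $z\ne0$ with $\Phi(z)\ne0$. Then $v=\Phi(0)-\Phi(z)^2/\Phi(0)$ lies in $(0,\Phi(0))$. Let $\Upsilon$ consist of the origin, of $N-n$ points tending to $z$, and of $n-1$ points whose distances from the origin and from each other tend to infinity.

Start with $\xi_1=0$. Since $\Phi$ vanishes at infinity, the squared power function tends to $\Phi(0)$ at the unselected remote points and to $v$ on the cluster. So the next $n-1$ pivots are eventually the remote points. All entries of the remaining block of $\boldsymbol K-\boldsymbol A_n$ tend to $v$, and its Frobenius norm tends to $(N-n)v$.

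Let $T:\mathbb R^{n+1}\to\mathcal H$ map the unit vectors to $\kappa_{\xi_1},\dots,\kappa_{\xi_n},\kappa_z$. Then $\limsup\|T\|^2\le2\Phi(0)$. By the Schur–Horn theorem there is an orthogonal projection $\Pi$ on $\mathbb R^{n+1}$ of rank $m$ whose diagonal entries all equal $m/(n+1)$. For $V=T(\operatorname{ran}\Pi)$ we have $\operatorname{dist}(Te_i,V)\le\|T\|\,\|e_i-\Pi e_i\|_2$. Hence $\limsup d_m^2\le2\Phi(0)(n+1-m)/(n+1)$. □

## 5. Error analysis for an inverse problem

We follow [21] and [18, Section 5], but allow any prior $\mu_0$ supported on a compact set $\Upsilon\subset\mathbb R^d$. For example, $\mu_0$ may be an empirical measure or be concentrated on a constraint set.

Let the observation operator $\mathcal G$ have finitely many components $\mathcal G_i\in\mathcal H$, and put $\|\mathcal G\|^2=\sum_i\|\mathcal G_i\|^2$. At the pivots we know values $\bar y_j$ with a deterministic model error $\|\bar y_j-\mathcal G(\xi_j)\|_2\le\epsilon$. Let $\mathcal G^{(n)}$ be their componentwise kernel interpolant. The posterior $\mu^y$ and its approximation $\mu_n^y$ are the probability measures with $\mu_0$-densities proportional to $\exp(-\|y-\mathcal G\|_2)$ and $\exp(-\|y-\mathcal G^{(n)}\|_2)$.

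**Theorem 5.1.** *For $0\le m\le n<N$ and $n\ge1$,*
$$
\operatorname{dist}_{\mathrm{hell}}(\mu^y,\mu_n^y)\le C\sqrt{L(d_n)}\left(\sqrt{\frac{n+1}{n+1-m}}\;d_m\,\|\mathcal G\|+\sqrt n\,\epsilon\right).
$$

*Proof.* By (2),
$$
\delta:=\max_\Upsilon\|\mathcal G-\mathcal G^{(n)}\|_2\le p_n\|\mathcal G\|+\Lambda_n\epsilon .
$$
The quotient of the two normalized densities lies in $[e^{-2\delta},e^{2\delta}]$. So the Hellinger distance is at most $\min\{1,(e^\delta-1)/\sqrt2\}\le2\delta$. Now apply Theorems 3.4 and 4.5, noting that $d_n\le\min(d_m,p_{n-1})$. □

On a cube, the regularized reconstruction of [18] has no factor $\sqrt n$ in front of the model error. Theorem 5.1 complements that estimate, since it needs no geometric assumption on the support of the prior.

## 6. Conclusion

For every Sobolev kernel and every point set, a constant multiple of $m$ pivoted Cholesky steps matches, up to a constant, the entrywise error of the best rank-$m$ approximation with positive semidefinite residual. For non-integer $\tau-d/2$ we found the sharp dependence on both ranks, and the exponential loss of complete pivoting does not occur.

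The constants inherit the dependence on $d$ and $\tau$ of the finiteness principle and may be large. For integer $\tau-d/2$ we have not decided whether the logarithm is needed in Theorem 3.4, or in Theorem 4.5 when $n<C_0m$.
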